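# A SHARP THRESHOLD FOR THE COST OF A LARGE PENALTY PARAMETER IN THE SQP-TYPE PROXIMAL GRADIENT METHOD NEAR NONDEGENERATE SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The SQP-type proximal gradient method (SQP-PG) of Wei and Yang backtracks, with factor $\gamma$ and nonmonotone memory $m$, on an exact penalty function whose parameter $\mu$ never decreases. Its known linear rate deteriorates as $\mu$ grows. We determine when this deterioration is real. We assume that the nonsmooth term is polyhedral, the solution is nondegenerate, and the subproblem operators converge to a positive definite operator that majorizes the Hessian of the Lagrangian. Let $\kappa$ be the condition number of the reduced Hessian relative to this operator, and let $\kappa^\star=2(1+m\gamma^2)/(1-\gamma)$. If $\kappa<\kappa^\star$ and $m\ge1$, every run converging to the solution satisfies a linear rate bound that is independent of $\mu$. The threshold is sharp. Suppose that the operator is constant, $\kappa>2$, and the slowest eigendirection is simple and has nonzero constraint curvature. Then, for large $\mu$ and small $\epsilon$, reaching an $\epsilon$-stationary point takes $\Theta(\mu+\log(1/\epsilon))$ iterations if $\kappa<\kappa^\star$ and $\Theta(\mu\log(1/\epsilon))$ iterations if $\kappa>\kappa^\star$. This holds from each point of a set of feasible starting points that has density one at the solution. For step halving, $\kappa^\star=m+4$.

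*Mathematics subject classification:* 90C30, 90C55, 65K05.

*Key words:* Composite optimization, SQP method, Exact penalty function, Nonmonotone line search, Iteration complexity.

## 1. Introduction

This paper is concerned with the problem

$$\min_X\ f(X)+h(X)\quad\text{s.t.}\quad c(X)=0, \tag{1.1}$$

where $f:\mathbf E\to\mathbb R$ and $c:\mathbf E\to\mathbf F$ are twice continuously differentiable and $h$ is a maximum of finitely many affine functions, such as a multiple of the $l_1$ norm. We write $\Omega$ for the feasible set. Compressed modes and sparse principal component analysis are of this form [4].

Wei and Yang [15] solve (1.1) by the SQP-PG method, which needs no retraction. It computes a proximal gradient direction subject to the linearized constraints. It then backtracks on $f+h+\mu\|c\|_1$, using the nonmonotone rule of Grippo, Lampariello and Lucidi [7]. They bound the stepsizes below by a quantity of order $1/\mu$, and they prove local linear convergence with a factor that tends to one as $\mu\to\infty$ [15, Lemma 4.3 and Theorem 4.3].

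The parameter $\mu$ never decreases, so a cautious initial value or one large early multiplier stays in the merit function for good. The direction, however, does not depend on $\mu$. This raises a question: *is a large penalty parameter paid for once, or at every iteration?*

It is well known that large penalty parameters can force short steps, and that exact penalty functions can reject good steps near a solution [9, 11]. The remedies include the watchdog technique [2], second-order corrections [10], and the combination of corrections with a nonmonotone search due to Panier and Tits [12]. These works modify the algorithm in order to preserve superlinear convergence.

For first-order directions, the closest work is that of Bai and Mei [1]. For $h=0$ and no line search, they obtain a local rate governed by the condition number of the Riemannian Hessian, and they express the hope that a line search would retain it. Dai *et al.* [6] give complexity bounds for a related proximal gradient method. Wang and Petra [14] study local convergence of a nonsmooth SQP method under the Kurdyka–Łojasiewicz property, and Curtis *et al.* [5] obtain local linear convergence through a smooth penalty function. We know of no result that decides when the rate of a first-order line search SQP method actually depends on $\mu$.

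We show that, near a nondegenerate solution, the answer is found by comparing a condition number $\kappa$ (Definition 2.1) with

$$\kappa^\star:=\frac{2(1+m\gamma^2)}{1-\gamma}, \tag{1.2}$$

where $\gamma$ is the backtracking factor and $m$ is the memory. The algorithm is left unchanged. Under Assumptions 2.1 and 2.2, we prove two results.

- If $\kappa<\kappa^\star$ and $m\ge1$, the stepsizes of every run converging to the solution eventually obey an explicit lower bound that is free of $\mu$. Under further conditions they eventually equal one (Theorem 4.1).
- Suppose also that the subproblem operator is constant, $\kappa>2$, and the slowest eigendirection is simple and has nonzero constraint curvature. From most nearby feasible points, the iteration count is then of order $\mu+\log(1/\epsilon)$ for $\kappa<\kappa^\star$ and of order $\mu\log(1/\epsilon)$ for $\kappa>\kappa^\star$ (Theorem 4.2).

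An informal computation explains (1.2). If the stepsize stays at a small value $\alpha$, the suitably normalized constraint violation settles at $x=1/(1-2/\kappa)$. In matching units, the last $m$ steps have lowered the merit function by $m(x-1)$, while the longer step $\alpha/\gamma$ would raise it by $\gamma^{-1}(\gamma^{-1}-x)$. These two quantities are equal when $\kappa=\kappa^\star$.

The rest of the paper is arranged as follows. Section 2 fixes the notation and assumptions. Section 3 recalls the method and analyzes a single iteration. The main theorems are proved in Section 4 and illustrated in Section 5. Section 6 concludes.

## 2. Notations and Preliminaries

The spaces $\mathbf E$ and $\mathbf F$ are Euclidean, and $\mathbf F$ inherits $\|\cdot\|_1$ and $\|\cdot\|_\infty$ from a coordinate space containing it. We write $P_U$ for the orthogonal projection onto a subspace $U$, and $\|V\|_{\mathcal B}^2=\langle V,\mathcal BV\rangle$.

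Fix a KKT point $X^\star\in\Omega$ with multiplier $\Lambda^\star$, so that $\xi^\star:=Dc(X^\star)^*\Lambda^\star-\nabla f(X^\star)\in\partial h(X^\star)$. Put

$$S:=(\partial h(X^\star)-\xi^\star)^\perp,\qquad T:=S\cap\ker Dc(X^\star),\qquad \ell:=\|\Lambda^\star\|_\infty,$$

$$\mathcal H:=\nabla^2\big(f-\langle\Lambda^\star,c\rangle\big)(X^\star),\qquad Q(V):=\tfrac12D^2c(X^\star)[V,V].$$

For the $l_1$ norm, $S$ consists of the elements that vanish off the support of $X^\star$.

**Assumption 2.1.** The point $X^\star$ is nondegenerate, that is,

(i) $\xi^\star$ lies in the relative interior of $\partial h(X^\star)$;

(ii) $Dc(X^\star)S=\mathbf F$;

(iii) $T\ne\{0\}$ and $\mathcal H$ is positive definite on $T$.

For $h=0$, these are the usual constraint qualification and second-order sufficient condition.

**Assumption 2.2.** The self-adjoint positive definite operators $\mathcal B_k$ used by the method converge to a positive definite operator $\mathcal B$, and $\mathcal B-\mathcal H$ is positive semidefinite.

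The basic example is $\mathcal B_k\equiv t^{-1}I$ with $t\|\mathcal H\|\le1$. Let $\mathcal B_T$ and $\mathcal H_T$ denote the compressions of $\mathcal B$ and $\mathcal H$ to $T$.

**Definition 2.1.** *The relative condition number is*

$$\kappa:=\max_{0\neq V\in T}\frac{\langle V,\mathcal BV\rangle}{\langle V,\mathcal HV\rangle}\ge1.$$

**Proposition 2.1.** *The operator $\mathcal A:=I-\mathcal B_T^{-1}P_T(\mathcal B-\mathcal H)$ on $\mathbf E$ is diagonalizable, with spectrum in $[1/\kappa,1]$. Its eigenvalues below one, and their eigenspaces, are those of $\mathcal B_T^{-1}\mathcal H_T$.*

*Proof.* The operators $G=\mathcal B_T^{-1}P_T$ and $D=\mathcal B-\mathcal H$ are self-adjoint and positive semidefinite on $\mathbf E$. The product $GD$ maps into $T$, where it equals the diagonalizable operator $I-\mathcal B_T^{-1}\mathcal H_T$. It remains to show that the zero eigenvalue of $GD$ is semisimple.

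Let $w=GDy$ and $GDw=0$. Then $\langle w,Dw\rangle=\langle Dy,GDw\rangle=0$, so $Dw=0$. Hence $\langle Dy,GDy\rangle=\langle y,Dw\rangle=0$, which gives $w=0$. □

We split the merit function $\Phi(X;\mu):=f(X)+h(X)+\mu\|c(X)\|_1$ as

$$\Phi(X;\mu)=L(X)+N(c(X)),\qquad L:=f+h-\langle\Lambda^\star,c\rangle,\qquad N(y):=\mu\|y\|_1+\langle\Lambda^\star,y\rangle .$$

Only $N$ depends on $\mu$. It is sublinear and satisfies

$$(\mu-\ell)\|y\|_1\le N(y)\le(\mu+\ell)\|y\|_1. \tag{2.1}$$

We write $\Phi(X)$ when $\mu$ is fixed.

## 3. Algorithm Descriptions

### 3.1. The SQP-PG algorithm

**Algorithm 3.1** ([15]). Choose $X_0\in\Omega$, $\mu_0>0$, $\gamma,\sigma\in(0,1)$ and an integer $m\ge0$. For $k=0,1,\dots$, do the following.

1. Compute the solution $V_k$ and a multiplier $\Lambda_{k+1}$ of
$$\min_V\ \langle\nabla f(X_k),V\rangle+\tfrac12\|V\|^2_{\mathcal B_k}+h(X_k+V)\quad\text{s.t.}\quad c(X_k)+Dc(X_k)V=0. \tag{3.1}$$
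2. If $\mu_k\ge\|\Lambda_{k+1}\|_\infty+1$, set $\mu_{k+1}=\mu_k$. Otherwise set $\mu_{k+1}=\max\{2\mu_k,\|\Lambda_{k+1}\|_\infty+1\}$.
3. Let $\Phi_k$ be the largest of $\Phi(X_k;\mu_{k+1})$ and $\Phi(X_j;\mu_j)$, $\max\{0,k-m\}\le j\le k$. Let $\alpha_k$ be the largest $\beta\in\{1,\gamma,\gamma^2,\dots\}$ with
$$\Phi(X_k+\beta V_k;\mu_{k+1})\le\Phi_k-\tfrac\sigma2\beta\|V_k\|^2_{\mathcal B_k}. \tag{3.2}$$
4. Set $X_{k+1}=X_k+\alpha_kV_k$.

In [15] the memory is positive; we also allow the monotone case $m=0$. As in [15], $X_k$ is called $\epsilon$-stationary if $\|V_k\|\le\epsilon$. If $V_k=0$, then $X_k$ is a KKT point, so we consider only runs with $V_k\ne0$ for all $k$. We abbreviate $e_k:=X_k-X^\star$ and $c_k:=c(X_k)$.

### 3.2. One iteration near the solution

Assumptions 2.1 and 2.2 are in force from now on. In the next two lemmas, $(V,\Lambda)$ solves (3.1) with data $(X,\mathcal B')$, and $e=X-X^\star$, $z=P_{S^\perp}e$. The asymptotic symbols refer to $(X,\mathcal B')\to(X^\star,\mathcal B)$ and do not involve $\mu$. The first lemma uses a standard identification argument (cf. [8]).

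**Lemma 3.1.** *We have $\Lambda\to\Lambda^\star$ and $V=-\mathcal Ae+o(\|e\|)$. Moreover, $e+V\in S$ for $(X,\mathcal B')$ near $(X^\star,\mathcal B)$.*

*Proof.* For some $\xi\in\partial h(X+V)$,

$$\nabla f(X)+\xi+\mathcal B'V-Dc(X)^*\Lambda=0,\qquad c(X)+Dc(X)V=0. \tag{3.3}$$

Since $\xi$ is bounded and $Dc(X^\star)$ is onto, $(V,\Lambda)$ is bounded. Every limit point solves the subproblem at $(X^\star,\mathcal B)$, whose solution is zero. Thus $V\to0$.

Let $d=e+V$. For small $d$ we have $h(X^\star+d)=h(X^\star)+\max_{\zeta\in\partial h(X^\star)}\langle\zeta,d\rangle$, and $\xi$ is a maximizer. Any limit point $(\xi',\Lambda')$ satisfies $Dc(X^\star)^*(\Lambda'-\Lambda^\star)=\xi'-\xi^\star\in S^\perp$. By Assumption 2.1(ii), $\Lambda'=\Lambda^\star$ and $\xi'=\xi^\star$. So the maximizer $\xi$ eventually lies in the relative interior of $\partial h(X^\star)$, which forces $d\in S$.

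Put $r=\|e\|+\|V\|$. The second equation in (3.3) gives $Dc(X^\star)d=o(r)$, so $d=P_Td+o(r)$. Since $P_T(\xi-\xi^\star)=0$ and $P_TDc(X^\star)^*=0$, the first equation gives $P_T(\mathcal He+\mathcal BV)=o(r)$. Therefore $d=\mathcal B_T^{-1}P_T(\mathcal B-\mathcal H)e+o(r)$. This implies $r=O(\|e\|)$ and the stated expansion. □

**Lemma 3.2.** *Uniformly in $\beta\in[0,1]$,*

$$c(X+\beta V)=(1-\beta)c(X)+\beta^2\big(Q(V)+o(\|V\|^2)\big), \tag{3.4}$$

$$L(X+\beta V)-L(X)\le-\tfrac\beta2\|V\|_{\mathcal B'}^2+\beta\,o\big(\|V\|^2+\|c(X)\|\big), \tag{3.5}$$

$$|L(X+\beta V)-L(X)|=O\big(\beta(\|e\|^2+\|z\|)\big). \tag{3.6}$$

*Proof.* Taylor's theorem and (3.3) give (3.4). By convexity, $h(X+\beta V)-h(X)\le\beta\langle\xi,V\rangle$. Expanding $f-\langle\Lambda^\star,c\rangle$ and using (3.3), we bound the left side of (3.5) by

$$-\beta\|V\|^2_{\mathcal B'}-\beta\langle\Lambda-\Lambda^\star,c(X)\rangle+\tfrac{\beta^2}2\langle V,\mathcal HV\rangle+\beta^2o(\|V\|^2).$$

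Assumption 2.2 now gives (3.5).

Finally, near $X^\star$ the function $L$ is the sum of a $C^2$ function whose gradient vanishes at $X^\star$ and the Lipschitz function $\max_{\zeta\in\partial h(X^\star)}\langle\zeta-\xi^\star,z\rangle$ of $z$. Since $e+V\in S$, the step replaces $z$ by $(1-\beta)z$. This proves (3.6). □

**Lemma 3.3.** *Suppose that all penalty parameters entering (3.2) equal $\mu\ge\ell+1$. The neighborhoods of $(X^\star,\mathcal B)$ and the constant below are independent of $\mu$.*

(i) *There is $\underline a>0$ such that $\alpha_k\ge\underline a/\mu$ when $(X_k,\mathcal B_k)$ is near $(X^\star,\mathcal B)$.*

(ii) *Fix $R>0$ and let $k\ge m$. Suppose that, for $k-m\le j\le k$, the pair $(X_j,\mathcal B_j)$ is near enough to $(X^\star,\mathcal B)$ and $\|c_j\|\le R\|V_j\|^2$. Then every $\beta\in(0,1]$ violating (3.2) satisfies*

$$N(c(X_k+\beta V_k))\ge\max_{k-m\le j\le k}N(c_j)+\tfrac{1-\sigma}4\beta\|V_k\|_{\mathcal B_k}^2. \tag{3.7}$$

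*Proof.* By (2.1) and (3.4),

$$N(c(X_k+\beta V_k))-N(c_k)\le-\beta\|c_k\|+O(\mu\beta^2\|V_k\|^2).$$

Adding (3.5) shows that (3.2) holds whenever $\mu\beta$ is below a fixed constant. This proves (i).

In case (ii), (3.5) gives $L(X_j+\beta V_j)\le L(X_j)-\frac{1+\sigma}4\beta\|V_j\|^2_{\mathcal B_j}$ for $k-m\le j\le k$ and $\beta\in[0,1]$. In particular, $\Phi_k\ge L(X_k)+\max_jN(c_j)$. Inserting both facts into the negation of (3.2) yields (3.7). □

## 4. Convergence Analysis

We first study the limiting stepsizes of an arbitrary convergent run. We then count iterations, with bounds that are uniform in $\mu$.

### 4.1. A linear rate independent of the penalty parameter

In this subsection, $X_k\to X^\star$. By Lemma 3.1 the multipliers converge, so $\mu_k$ eventually equals a constant $\mu\ge\ell+1$. By Lemma 3.3(i), $\alpha_k$ takes finitely many values. The asymptotic symbols refer to $k\to\infty$, with $\mu$ fixed.

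The following lemma adapts the classical Poincaré–Perron argument (see [13]) to variable stepsizes.

**Lemma 4.1.** *There is an eigenvalue $\lambda\in[1/\kappa,1]$ of $\mathcal A$ such that*

$$e_{k+1}=(1-\alpha_k\lambda)e_k+o(\|e_k\|),\qquad V_{k+1}=(1-\alpha_k\lambda)V_k+o(\|V_k\|). \tag{4.1}$$

*Proof.* Let $\lambda_1<\dots<\lambda_r$ be the eigenvalues, and fix $i<r$. Let $P_k$ and $R_k$ be the largest norms of the eigencomponents of $e_k$ with index at most $i$ and greater than $i$, respectively. By Lemma 3.1,

$$P_{k+1}\ge(1-\alpha_k\lambda_i)P_k-o(P_k+R_k),\qquad R_{k+1}\le(1-\alpha_k\lambda_{i+1})R_k+o(P_k+R_k).$$

Suppose that $R_k/P_k$ is below some constant infinitely often. At such indices, $R_{k+1}/P_{k+1}\le\tau R_k/P_k+o(1)$ with a fixed $\tau<1$. The bound therefore persists from some index on, and $R_k/P_k\to0$. Otherwise $P_k/R_k\to0$.

Take the least $i$ with $R_k/P_k\to0$, or $i=r$ if there is none. The $i$-th component dominates all the others, so $V_k=-\lambda_ie_k+o(\|e_k\|)$. This gives (4.1). □

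We call the constraints *definite* if $\langle\nu,c(\cdot)\rangle$ is strongly convex for some $\nu\in\mathbf F$. In that case $\langle\nu,c_{k+1}\rangle\ge(1-\alpha_k)\langle\nu,c_k\rangle$, and $X_0\in\Omega$ implies

$$\langle\nu,c_k\rangle\ge0\quad\text{for all }k. \tag{4.2}$$

**Theorem 4.1.** *Suppose that Assumptions 2.1 and 2.2 hold, $m\ge1$, and $X_k\to X^\star$. Let $\mu$ be the final penalty parameter.*

(i) *If $\kappa<\kappa^\star$, then*

$$\liminf_k\alpha_k\ge\alpha_\star:=\min\Big\{\frac{\gamma^2}2,\ 4(1-\gamma)\Big(\frac{\kappa^\star}\kappa-1\Big)\Big\},\qquad\limsup_k\frac{\|e_{k+1}\|}{\|e_k\|}\le1-\frac{\alpha_\star}\kappa .$$

(ii) *Let $\kappa\le\kappa^\star$ and $\gamma^2m(2m+1)\ge1$. Suppose that the constraints are definite, or that*

$$\theta:=\frac{\mu-\ell}{\mu+\ell}\ge\frac{1-\gamma}\gamma(1-\gamma^2)^m. \tag{4.3}$$

*Then $\alpha_k=1$ and $X_k\in X^\star+S$ for all large $k$, and $\limsup_k\|e_{k+1}\|/\|e_k\|\le1-1/\kappa$.*

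*Proof.* By (4.1) and Lemma 3.1, only the claims about $\alpha_k$ need proof. The argument has three parts.

**Part (I): a late unit step is followed by unit steps.** Let $k$ be large with $\alpha_k=1$, and put $Y=X_{k+1}+V_{k+1}$. By (3.4) and (4.1),

$$c_{k+1}=Q(V_k)+o(\|V_k\|^2),\qquad c(Y)=(1-\lambda)^2Q(V_k)+o(\|V_k\|^2).$$

If $\lambda<1$, then (3.5) gives $\Phi(Y)\le\Phi(X_{k+1})-(\frac12-o(1))\|V_{k+1}\|^2_{\mathcal B_{k+1}}$, so $Y$ is accepted.

If $\lambda=1$, we compare over two steps, as in [2, 12]. Here $V_{k+1}=o(\|V_k\|)$ and $c(Y)=o(\|V_k\|^2)$. Two applications of (3.5), together with $N(c_k)\ge\|c_k\|$, give $\Phi(Y)\le\Phi(X_k)-(\frac12-o(1))\|V_k\|^2_{\mathcal B_k}$. Since $m\ge1$, $Y$ is again accepted.

We may therefore assume that $\alpha_k\le\gamma$ for all large $k$. Let $\alpha=\liminf_k\alpha_k$. We must prove $\alpha\ge\alpha_\star$ in case (i) and reach a contradiction in case (ii).

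By (3.4) and (3.5), rejection of the unit step implies $c_k=O(\|V_k\|^2)$. Thus (3.7) holds for large $k$, both with $\beta=1$ and with $\beta=b_k:=\alpha_k/\gamma$. Define

$$\rho(a):=(1-a\lambda)^2,\qquad p(a):=1-\gamma^2-(1-\gamma)a .$$

Both are positive for $0<a\le\gamma$.

**Part (II): the case $\lambda\le1/2$.** Let $q_k=Q(V_k)/\|V_k\|^2$. By (4.1), $q_{k+1}-q_k\to0$. By (3.7) with $\beta=1$, $\liminf_kN(q_k)>0$. Starting from zero at a large index, define

$$\rho(\alpha_k)u_{k+1}=(1-\alpha_k)u_k+\alpha_k^2=\gamma^2\big[(1-b_k)u_k+b_k^2\big]+p(\alpha_k)u_k. \tag{4.4}$$

The bounded sequence $y_k=c_k/\|V_k\|^2$ satisfies

$$\rho(\alpha_k)y_{k+1}=(1-\alpha_k)y_k+\alpha_k^2q_k+o(1).$$

Since $\lambda\le1/2$, the ratios $(1-\alpha_k)/\rho(\alpha_k)$ are bounded by a constant less than one. Hence $u_k$ is bounded and $y_k-u_kq_k\to0$. Dividing (3.7) by $N(q_k)\|V_k\|^2$ and using $\rho(\alpha_j)\le\rho(\alpha)$ for large $j$, we obtain

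$$(1-b_k)u_k+b_k^2\ge\max\{u_k,\ \rho(\alpha)^{-m}u_{k-m}\}-o(1). \tag{4.5}$$

Let $u=\liminf_ku_k$, which is positive. Choose a subsequence on which $u_{k+1}\to u$ and $\alpha_k$ equals a constant $\alpha'\ge\alpha$. By (4.4),

$$u>\rho(\alpha')u\ge(1-\alpha')u+\alpha'^2,$$

so $\alpha'<u$. The first term in the maximum in (4.5) gives $b_k\ge u_k-o(1)$ along the whole sequence, so $u\le\alpha/\gamma$. Both $\alpha$ and $\alpha'$ are powers of $\gamma$, and therefore $\alpha'=\alpha$.

Passing to the limit in (4.4) and (4.5) along the subsequence now gives

$$\rho(\alpha)\ge\gamma^2\rho(\alpha)^{-m}+p(\alpha).$$

We insert $\rho(\alpha)^{-m}>1+2m\alpha\lambda+m(2m+1)\alpha^2\lambda^2$ and divide by $\alpha$. This yields

$$\big(1-\gamma^2m(2m+1)\big)\alpha\lambda^2>(1-\gamma)(\kappa^\star\lambda-1)\ge(1-\gamma)(\kappa^\star/\kappa-1).$$

Since $\lambda^2\le1/4$, we get $\alpha\ge\alpha_\star$ in case (i). In case (ii) the left side is nonpositive and the right side is nonnegative, which is a contradiction.

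**Part (III): the case $\lambda>1/2$.** Let $k\to\infty$ through indices with $\alpha_{k+m}=\alpha$. By a diagonal argument, we may assume that for every $j\ge0$,

$$\alpha_{k+j}\to a_j\in[\alpha,\gamma],\qquad c_{k+j}/\|V_k\|^2\to y_j,\qquad Q(V_k)/\|V_k\|^2\to q .$$

Then $a_m=\alpha$. Put

$$r_j=\prod_{i<j}\rho(a_i),\qquad\pi_j=\prod_{i<j}(1-a_i),\qquad Z_j=\sum_{i<j}\frac{a_i^2r_i}{\pi_{i+1}} .$$

By (3.4) and (4.1), $y_j=\pi_j(y_0+Z_jq)$. By (3.7),

$$N\big((1-\beta)y_j+\beta^2r_jq\big)>N(y_i),\qquad\beta\in\{a_j/\gamma,1\},\quad\max\{0,j-m\}\le i\le j. \tag{4.6}$$

In particular, $q\ne0$ and $N(y_j)<r_jN(q)$.

Suppose that $Z_j\to\infty$. Then $u_j:=\pi_jZ_j/r_j$ is bounded, $y_j/r_j=u_jq+o(1)$, and $\rho(a_j)u_{j+1}=(1-a_j)u_j+a_j^2$. From (4.6) with $i=j$ we get $a_j\ge\gamma u_j-o(1)$, so

$$\rho(a_j)u_{j+1}\ge(1-a_j+\gamma a_j)u_j-o(1).$$

However, $\rho(a_j)\le1-a_j+\gamma a_j/4$, and $u_j\ge\alpha^2$ for $j\ge1$. Thus $u_j$ grows geometrically, which is a contradiction.

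Hence $Z_j$ has a finite limit $Z_\infty$, and so $r_j/\pi_j\to0$. The bound $N(y_j)<r_jN(q)$ then forces $y_0=-Z_\infty q$. Consequently,

$$y_j=-w_jr_jq,\qquad w_j>0,\qquad(1-a_j)w_j=a_j^2+\rho(a_j)w_{j+1}.$$

For definite constraints $\langle\nu,q\rangle>0$, so this contradicts (4.2).

In general, let $w=\inf_jw_j\ge\alpha^2$. Taking $w_j$ arbitrarily close to $w$, we find $a\ge\alpha$ with $(1-a-\rho(a))w\ge a^2$, that is, $(2\lambda-1-a\lambda^2)w\ge a$. This inequality remains true when $a$ is decreased, so

$$\alpha^2\le(1-\alpha-\rho(\alpha))w. \tag{4.7}$$

Now use (4.6) with $j=m$ and $\beta=\alpha/\gamma$. Its left side is $r_mN(\chi q)$, where $\chi=\beta^2-(1-\beta)w_m\ge-w_m$. The choice $i=m$ shows that $\chi>0$. The choice $i=0$, with $r_m\le\rho(\alpha)^m$ and $N(-q)\ge\theta N(q)$, gives

$$\beta^2-(1-\beta)w\ge\chi>\theta\rho(\alpha)^{-m}w .$$

Combining this with (4.7), we obtain

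$$p(\alpha)-\rho(\alpha)>\gamma^2\theta\rho(\alpha)^{-m}. \tag{4.8}$$

Thus $1-2\alpha\le\rho(\alpha)<1-\gamma^2$, and $\alpha>\gamma^2/2$. This proves (i). Moreover, since $\alpha\le\gamma$,

$$p(\alpha)-\rho(\alpha)\le p(\alpha)-(1-\alpha)^2=(1+\gamma)\alpha-\alpha^2-\gamma^2\le\gamma(1-\gamma).$$

So (4.8) contradicts (4.3), which proves (ii). □

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, let $\gamma=1/2$, $m\ge2$ and $\kappa\le m+4$. If the constraints are definite or $\mu\ge4\ell$, then $\alpha_k=1$ for all large $k$.*

*Proof.* Here $\kappa^\star=m+4$ and $\gamma^2m(2m+1)\ge5/2$. Also, $\mu\ge4\ell$ gives $\theta\ge3/5>(3/4)^m$. □

### 4.2. Iteration complexity on both sides of the threshold

We now allow any $m\ge0$ and add one assumption.

**Assumption 4.1.** We have $\mathcal B_k\equiv\mathcal B$ and $\kappa>2$. The eigenvalue $\lambda:=1/\kappa$ of $\mathcal B_T^{-1}\mathcal H_T$ is simple, and its unit eigenvector $v$ satisfies $q:=Q(v)\ne0$.

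Since $\kappa^\star>2$, this leaves room on both sides of the threshold. Some curvature condition is necessary, because for affine constraints the iterates are feasible and $\mu$ plays no role.

Write $X-X^\star=sv+y$, where $y$ lies in the sum of the other eigenspaces of $\mathcal A$. Let $|y|$ be the largest norm of an eigencomponent of $y$, and define

$$\mathcal C(M,\delta):=\{X:\ |y|<M|s|,\ |s|<\delta\}.$$

**Theorem 4.2.** *Suppose that Assumptions 2.1, 2.2 and 4.1 hold and $\kappa\ne\kappa^\star$. For every $M\ge1$ there is $\delta>0$ with the following property. For each $X_0\in\Omega\cap\mathcal C(M,\delta)$ there is $C>1$ such that, for all $\mu_0=\mu\ge C$ and $0<\epsilon\le1/C$, we have $\mu_k\equiv\mu$ and $X_k\to X^\star$. Moreover, the first index $k_\epsilon$ with $\|V_k\|\le\epsilon$ satisfies the following bounds.*

(i) *If $\kappa<\kappa^\star$, then*

$$C^{-1}\big(\mu+\log(1/\epsilon)\big)\le k_\epsilon\le C\big(\mu+\log(1/\epsilon)\big).$$

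(ii) *If $\kappa>\kappa^\star$, then $1/(C\mu)\le\alpha_k\le C/\mu$ for all large $k$, and*

$$C^{-1}\mu\log(1/\epsilon)\le k_\epsilon\le C\mu\log(1/\epsilon).$$

**Remark 4.1.** Near $X^\star$, the set $\Omega$ is a manifold whose tangent space contains $v$. Within a sufficiently small ball about $X^\star$, the part of $\Omega$ outside $\mathcal C(M,\delta)$ therefore has relative volume $O(1/M)$. Since $M$ is arbitrary, the starting points covered by the theorem form a relatively open subset of $\Omega$ with density one at $X^\star$.

We use the following conventions in the proof. Replacing $v$ by $-v$ if necessary, we assume $s_0>0$. Constants in $O(\cdot)$ depend only on the problem and on $\mathcal B,\gamma,\sigma,m$. The number $\eta>0$ is small in terms of the same data, and $\delta$ is then small in terms of $\eta$ and $M$. The letter $K$ denotes constants that may also depend on $\eta$, $M$ and $X_0$, but never on $\mu$, $\epsilon$ or $k$. We take $\mu\ge2\ell+2$ and put

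$$t_k:=\sum_{j<k}\alpha_j,\qquad N_k:=N(c_k),\qquad n_k:=\lambda^2s_k^2N(q),\qquad u_k:=N_k/n_k .$$

By (2.1), $n_k$ is of exact order $\mu s_k^2$. The next lemma reduces the line search to a scalar problem.

**Lemma 4.2.** *For all $k$, we have $X_k\in\mathcal C(M,\delta)$, $\mu_k=\mu$, $\alpha_k\ge\underline a/\mu$, and*

$$s_{k+1}=\big(1-\alpha_k(\lambda+O(\eta))\big)s_k,\qquad K^{-1}e^{-t_k}\le\|V_k\|\le Ke^{-\lambda t_k/2},\qquad u_k\le Ke^{2t_k}/\mu. \tag{4.9}$$

*There is $\tau_1$, independent of $\mu$, such that $t_k\ge\tau_1$ implies $u_k\ge\underline a/(4\mu)$, $c_k=O(\|V_k\|^2)$, and, for $\beta\in(0,1]$,*

$$N(c(X_k+\beta V_k))=(1-\beta)N_k+(1+O(\eta))\beta^2n_k, \tag{4.10}$$

$$\Phi(X_k+\beta V_k)-\Phi(X_k)=\beta n_k\big[(1+O(\eta))\beta-u_k+O(1/\mu)\big]. \tag{4.11}$$

*The estimate (4.11) remains valid if $\frac\sigma2\beta\|V_k\|^2_{\mathcal B}$ is added to its left side.*

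*Proof.* Choose $\delta$ so that the following hold on $\mathcal C(M,\delta)$: $\|V+\mathcal Ae\|\le\eta^2|s|$, $e+V\in S$, $\|\Lambda\|_\infty\le\ell+1$, the remainder $o(\|V\|^2)$ in (3.4) has norm at most $\eta\|V\|^2$, and Lemma 3.3(i) applies. The penalty parameter does not change while the iterates remain in this set.

Let $\lambda'>\lambda$ be the next eigenvalue of $\mathcal A$, and let $g=(\lambda'-\lambda)/2$. For $X_k\in\mathcal C(M,\delta)$,

$$s_{k+1}=\big(1-\alpha_k\lambda+O(\alpha_k\eta^2)\big)s_k,\qquad|y_{k+1}|\le(1-\alpha_k\lambda')|y_k|+O(\alpha_k\eta^2)s_k .$$

For small $\eta$, it follows that

$$\frac{|y_{k+1}|}{s_{k+1}}-\frac\eta2\le(1-g\alpha_k)\Big(\frac{|y_k|}{s_k}-\frac\eta2\Big).$$

Thus the iterates stay in $\mathcal C(M,\delta)$, and $|y_k|\le\eta s_k$ from an index $k_0$ on, where $t_{k_0}\le K$.

Fix $\bar\lambda\in(\lambda,1/2)$. For small $\eta$,

$$e^{-\alpha_k}\le1-\alpha_k\bar\lambda\le s_{k+1}/s_k\le e^{-\lambda\alpha_k/2},$$

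which gives the bounds on $\|V_k\|$. Since $\Phi(X_k)\le\Phi(X_0)=L(X_0)$ and $L$ is bounded on $\mathcal C(M,\delta)$, we have $N_k\le K$. This completes the proof of (4.9).

With $g'=1-2\bar\lambda>0$, we also have

$$(1-\alpha_k)\,s_k^2/s_{k+1}^2\le1-g'\alpha_k. \tag{4.12}$$

Since $z_{k+1}=(1-\alpha_k)z_k$, this gives $\|z_k\|\le s_k^2$ once $t_k\ge K$.

For $k\ge k_0$ we have $V_k=-\lambda s_k(v+O(\eta))$, so (3.4) becomes

$$c(X_k+\beta V_k)=(1-\beta)c_k+\beta^2\lambda^2s_k^2(q+O(\eta)). \tag{4.13}$$

Iterating this identity yields

$$c_k=\prod_{j=k_0}^{k-1}(1-\alpha_j)\,c_{k_0}+\lambda^2s_k^2\tilde u_k(q+O(\eta)),$$

where $\tilde u_{k_0}=0$ and $\tilde u_{k+1}=(s_k/s_{k+1})^2\big((1-\alpha_k)\tilde u_k+\alpha_k^2\big)$. We have

$$(1-\alpha_k)\tilde u_k+\alpha_k\underline a/\mu\le\tilde u_{k+1}\le(1-g'\alpha_k)\tilde u_k+4\alpha_k .$$

Hence $\underline a/(2\mu)\le\tilde u_k\le4/g'$ once $t_k\ge t_{k_0}+1$. By (4.12) and $\|c_{k_0}\|\le K/\mu$, the term containing $c_{k_0}$ has norm at most $Ke^{-g't_k}s_k^2/\mu$. So there is $\tau_1$, independent of $\mu$, such that

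$$c_k=\lambda^2s_k^2\tilde u_k(q+O(\eta))\quad\text{and}\quad\|z_k\|\le s_k^2\qquad\text{for }t_k\ge\tau_1 .$$

This gives the claims about $u_k$ and $c_k$.

The function $N$ has Lipschitz constant $O(N(q))$. Therefore every $\zeta\in\partial N(c_k)$ satisfies $\langle\zeta,c_k\rangle=N_k$, $\langle\zeta,\cdot\rangle\le N$, and $\langle\zeta,q+O(\eta)\rangle=(1+O(\eta))N(q)$. Applying $\zeta$ to (4.13) gives the lower estimate in (4.10), and sublinearity gives the upper one.

Finally, by (3.6), both the change in $L$ and $\beta\|V_k\|_{\mathcal B}^2$ are $O(\beta s_k^2)=O(\beta n_k/\mu)$. This proves (4.11) and the last assertion. □

Let $k_1$ exceed by $m$ the first index with $t_k\ge\tau_1$. Then $t_{k_1}\le K$ and $k_1\le K\mu$. On either side of the threshold, the method next passes through a phase of short steps.

**Lemma 4.3.** *For large $\mu$, there is an index $k_2\ge k_1+m$ with $t_{k_2}\le K$ and $k_2\ge\mu/K$ such that $\alpha_j,u_j\le K/\mu$ for $k_2-m\le j\le k_2$.*

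*Proof.* Let $k_2$ be the last index with $t_k\le t_{k_1}+2m+4$. By (4.9), $u_j\le K/\mu$ for $j\le k_2$.

Fix $k\in[k_1,k_2]$ and let $A_k=\max_{k-m\le j<k}\alpha_j$, with $A_k=0$ if $m=0$. By (4.11) and $n_j\le4^mn_k$, each of the preceding $m$ steps lowers $\Phi$ by at most $KA_kn_k/\mu$. Since $\alpha_k$ is accepted, (4.11) gives

$$\alpha_k^2\le(K_0/\mu)\max\{\alpha_k,A_k\}$$

for a constant $K_0$ independent of $\mu$. Hence $\alpha_k\le\max\{2K_0/\mu,A_k/2\}$. By induction,

$$\alpha_k\le\max\big\{2K_0/\mu,\ 2^{-\lfloor(k-k_1)/(m+1)\rfloor}\big\},\qquad k_1\le k\le k_2 .$$

The geometric terms sum to at most $2m+2$, whereas $t_{k_2}-t_{k_1}\ge2m+3$. Thus $k_2-k_1\ge\mu/(2K_0)$. For large $\mu$, the geometric term is then below $2K_0/\mu$ for $k_2-m\le k\le k_2$. □

*Proof of Theorem 4.2.* Lemma 4.2 gives $\mu_k\equiv\mu$ and $X_k\to X^\star$. By (4.9) and $\underline a/\mu\le\alpha_k\le1$, for small $\epsilon$,

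$$K^{-1}\log(1/\epsilon)\le k_\epsilon\le K\mu\log(1/\epsilon).$$

Since $t_{k_2}\le K$, we also have $k_\epsilon>k_2\ge\mu/K$ for small $\epsilon$. It remains to prove the upper bound in (i), and the stepsize bound and lower bound in (ii).

**Part (I): the steps recover when $\kappa<\kappa^\star$.** Let $k\ge k_1$ and $\bar N_k=\max_{0\le i\le m}N_{k-i}$. For small $\delta$, Lemma 3.3(ii) applies. If $\alpha_k<1$, then $\beta=\alpha_k/\gamma$ was rejected, and (4.10) gives

$$(1+O(\eta))\beta^2n_k\ge\bar N_k-(1-\beta)N_k\ge\beta\bar N_k. \tag{4.14}$$

Apply (4.10) to the accepted step. For a constant $\hat\gamma=(1-O(\eta))\gamma^2$ we obtain

$$N_{k+1}\ge N_k+\hat\gamma(\bar N_k-N_k)-(1-\hat\gamma/\gamma)\alpha_kN_k. \tag{4.15}$$

Define the potential

$$W_k:=N_k+\hat\gamma\sum_{j=1}^m\max_{0\le i\le j}N_{k-i},$$

which satisfies $(1+m\hat\gamma)N_k\le W_k\le(m+1)\bar N_k$. Dropping $N_{k+1}$ from each maximum in $W_{k+1}$ shows that

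$$W_{k+1}-W_k\ge N_{k+1}-N_k-\hat\gamma(\bar N_k-N_k).$$

By (4.15) and (1.2), every step with $\alpha_k<1$ therefore satisfies

$$W_{k+1}\ge\Big(1-\alpha_k\big(2/\kappa^\star+O(\eta)\big)\Big)W_k .$$

On the other hand, (4.9) gives $n_{k+1}\le\big(1-\alpha_k(2/\kappa-\alpha_k/4-O(\eta))\big)n_k$.

Put $\omega_k=W_k/n_k$, $d=1/\kappa-1/\kappa^\star>0$ and $a=\min\{\gamma,d\}$. For small $\eta$, we have three facts.

- If $\alpha_k\le a$, then $\omega_{k+1}\ge(1+d\alpha_k)\omega_k$, by the last two estimates.
- If $\alpha_k>a$, then $\omega_{k+1}\ge N_{k+1}/n_k\ge a^2/2$, by (4.10).
- If $\alpha_k<1$, then $\alpha_k\ge\gamma\omega_k/(2m+2)$, by (4.14).

By the first two facts, once $\omega_k\ge a^2/2$, this remains true. If $\omega_k$ and $\omega_{k+1}$ are both below $a^2/2$, then $\omega_{k+1}\ge\omega_k+d'\omega_k^2$ with $d'=d\gamma/(2m+2)$. In that case

$$1/\omega_{k+1}\le1/\omega_k-d'/2 .$$

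Since $\omega_{k_1}\ge u_{k_1}\ge\underline a/(4\mu)$, the level $a^2/2$ is reached within $K\mu$ iterations. From then on, $\alpha_k\ge\gamma a^2/(4m+4)$. By (4.9), $k_\epsilon\le K(\mu+\log(1/\epsilon))$.

**Part (II): the steps stay short when $\kappa>\kappa^\star$.** This inequality allows us to fix $\bar x$, before choosing $\eta$, with

$$1<\frac1{1-2\lambda}<\bar x<\frac{1+m\gamma^2}{\gamma+m\gamma^2}\le\frac1\gamma .$$

Put $E(x)=\gamma^{-1}(\gamma^{-1}-x)$. The strict upper bound on $\bar x$ is equivalent to

$$m(\bar x-1)<E(\bar x). \tag{4.16}$$

Let $K_1\ge1$ be the constant of Lemma 4.3. Choose a power $\bar\alpha$ of $\gamma$ with $K_1/(\eta\mu)\le\bar\alpha<K_1/(\gamma\eta\mu)$, and take $\mu$ so large that $\bar\alpha\le\eta$. Put $x_k=u_k/\bar\alpha$. We claim that

$$x_k\le\bar x\quad\text{and}\quad\alpha_k\le\bar\alpha\qquad\text{for all }k\ge k_2-m. \tag{4.17}$$

Lemma 4.3 gives this up to $k_2$. Let $k>k_2$, and assume (4.17) for the preceding indices.

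For $k-m-1\le j<k$, (4.9) and (4.10) give

$$x_{j+1}=\frac{(1-\alpha_j)x_j+(1+O(\eta))\alpha_j^2/\bar\alpha}{(1-\alpha_j(\lambda+O(\eta)))^2}\le\frac{(1-\alpha_j)\bar x+(1+O(\eta))\alpha_j}{1-2\alpha_j(\lambda+O(\eta))}\le\bar x,$$

because $(1-2\lambda)\bar x>1$. Hence $x:=x_k\le\bar x$.

Since $\alpha_j\le\eta$ for these $j$, we also have $x_i=x+O(\eta)$ and $n_i=(1+O(\eta))n_k$ for $k-m\le i\le k$. For such $i$ and $0<b\le1/\bar\alpha$, (4.11) becomes

$$\frac{\Phi(X_i+b\bar\alpha V_i)-\Phi(X_i)}{\bar\alpha^2n_k}=b\big[(1+O(\eta))b-x+O(\eta)\big], \tag{4.18}$$

with or without the sufficient decrease term. For $i=k$ and $b\ge1/\gamma$, the right side is at least $E(x)-O(\eta)$.

Choose $j\in[k-m,k]$ with $\Phi_k=\Phi(X_j)$, and let

$$\Delta:=\frac{\Phi(X_j)-\Phi(X_k)}{\bar\alpha^2n_k}.$$

It suffices to show that $E(x)-\Delta$ exceeds a positive constant independent of $\eta$, up to an error $O(\eta)$. Every trial step longer than $\bar\alpha$ is then rejected. There are two cases.

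(a) Suppose that $\alpha_i=\bar\alpha$ for all $j\le i<k$, which includes the case $j=k$. By (4.18),

$$\Delta=(k-j)(x-1)+O(\eta)\le m(\bar x-1)+O(\eta).$$

Since $E(x)\ge E(\bar x)$, the claim follows from (4.16).

(b) Otherwise, let $i\in[j,k)$ be the last index with $\alpha_i<\bar\alpha$. Write $\alpha_i=\gamma b\bar\alpha$, where $b\le1$. The step $b\bar\alpha$ was rejected at iteration $i$, and $\Phi_i\ge\max\{\Phi(X_i),\Phi(X_j)\}$. By (4.18),

$$x\le b+O(\eta)\le1+O(\eta),\qquad\frac{\Phi(X_j)-\Phi(X_i)}{\bar\alpha^2n_k}\le b(b-x)+O(\eta).$$

Step $i$ contributes $-\gamma b(\gamma b-x)+O(\eta)$ to $\Delta$. Each later step contributes $x-1+O(\eta)\le O(\eta)$. Therefore

$$\Delta\le(1-\gamma)\,b\,\big((1+\gamma)b-x\big)+O(\eta)\le(1-\gamma)(1+\gamma-x)+O(\eta).$$

The function $E(x)-(1-\gamma)(1+\gamma-x)$ is decreasing, and its value at $x=1$ is $(1-\gamma)(\gamma^{-2}-\gamma)>0$. Since $x\le1+O(\eta)$, the claim follows again.

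This proves (4.17). Thus $\alpha_k\le K/\mu$ for $k\ge k_2$, and $t_k\le K+Kk/\mu$ for all $k$. By (4.9), $k_\epsilon\ge K^{-1}\mu\log(1/\epsilon)$ for small $\epsilon$. □

## 5. Examples

### 5.1. An eigenvalue problem

Consider

$$\min_{x\in\mathbb R^3}\ x_2^2+\kappa x_3^2\quad\text{s.t.}\quad\|x\|^2-1=0,$$

with $\kappa>2$ and $\mathcal B_k\equiv2\kappa I$. At $X^\star=(1,0,0)$ we have $\Lambda^\star=0$, $\mathcal H=\mathrm{diag}(0,2,2\kappa)$, $v=(0,1,0)$ and $Q(v)=1$. All our assumptions hold, and the relative condition number is $\kappa$. Take $\gamma=1/2$ and $m=10$.

If $\kappa\le14$, every run converging to $X^\star$ eventually takes unit steps, however large $\mu_0$ is. If $\kappa>14$ and $\mu_0$ is large, the runs of Theorem 4.2 keep stepsizes of order $1/\mu_0$ forever. Raising the memory to any $m\ge\kappa-4$ restores eventual unit steps.

### 5.2. The test problems of Wei and Yang

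All four problem classes in [15, Section 5] have definite constraints. For $X^\top X=I$, take $\nu=I$. For the quadratically constrained and multiview canonical correlation problems, whose constraint matrices are positive definite, take $\nu=(1,\dots,1)$. So (4.3) is not needed for these problems, and $Q(v)\ne0$ holds automatically.

The other assumptions must still be checked. In particular, Chen and Huang [3] show that the transversality required in Assumption 2.1(ii) can fail for sparse points of the Stiefel manifold.

## 6. Conclusion and Future Work

Under the assumptions above, the number $\kappa^\star=2(1+m\gamma^2)/(1-\gamma)$ separates two behaviors of SQP-PG. When $\kappa<\kappa^\star$, a large penalty parameter adds a one-time cost, and the asymptotic rate bound does not involve it. When $\kappa>\kappa^\star$, the penalty parameter multiplies the iteration count, and the $1/\mu$ stepsize bound of [15] is attained up to a constant. The threshold does not depend on $\sigma$, on the dimension, or on the size of the constraint curvature.

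Several cases are not covered. We have not determined the iteration count at $\kappa=\kappa^\star$, and Theorem 4.2 is local. Our proofs use exact subproblem solutions and convergent operators $\mathcal B_k$, whereas the experiments in [15] use limited-memory updates that need not converge. It would be useful to know whether a similar threshold exists for such updates, and at solutions with nonunique multipliers.
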